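\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Cost Bounds for Multilevel Particle Filters with Synchronized Jumps, for a Class of Piecewise Deterministic Markov Processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multilevel particle filter (MLPF) of Jasra, Kamatani and Maama for piecewise deterministic Markov processes makes a fine and a coarse Euler path jump together, by a change of measure. We show that pairs separated by resampling then receive heavy-tailed weights, and we determine the resulting cost, over a fixed horizon and with resampling at every observation. Suppose that the jump mechanism depends only on the discrete state and has a positive kernel, with rates in $[\underline\lambda,\overline\lambda]$ and thinning bound $\ls>\overline\lambda$. Fix the ratios of these three rates and put $r=\log(1-\overline\lambda/\ls)/\log(1-\underline\lambda/\ls)$. If $\ls\geq C|\log\epsilon|$, the worst-case cost of a root mean square error $\epsilon$, under optimal tuning, has exact order $\ls\epsilon^{-2}$ plus
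$$
\epsilon^{-2}|\log\epsilon|^2\ \ (r<2),\qquad \epsilon^{-2}|\log\epsilon|^3\ \ (r=2),\qquad \epsilon^{-4+2/(r-1)}\ \ (2<r<3),\qquad \epsilon^{-3}\ \ (r\geq3).
$$
The lower bounds hold for every unbiased coupled resampling scheme. For a fixed model satisfying the original regularity assumptions we prove the predicted cost $\mathcal{O}(\epsilon^{-2}|\log\epsilon|^2)$. This order is sharp, and its best constant is exponential in $\ls$ when $r>2$. Two fixed models just outside those assumptions cost $\epsilon^{-3}$. One is a single ion channel, for which the original method is inconsistent.
\end{abstract}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) follows an ordinary differential equation (ODE) between random jump times. When it is seen through noisy data, its filter is commonly approximated by a particle filter \cite{delm}. If the ODE is solved by the Euler method, a root mean square error $\epsilon$ then costs $\mathcal{O}(\epsilon^{-3})$. Multilevel Monte Carlo \cite{giles,hein} seeks to lower this cost by coupling simulations with different step sizes $\Delta_l=2^{-l}$.

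Jasra, Kamatani and Maama \cite{jkm} built a multilevel particle filter (MLPF) for PDMPs from two ingredients. The first is the change of measure of \cite{lemaire}, which goes back to \cite{xia}: the coarse path copies the jumps of the fine path and carries a likelihood ratio $R$. The second is the maximally coupled resampling of \cite{mlpf}. They predict a cost of $\mathcal{O}(\epsilon^{-2}|\log\epsilon|^2)$. Their theorem does not quantify the number of particles needed, and it rests on a convergence property that is assumed rather than proved.

We show that the two ingredients work against each other. The fine and coarse filters can give probabilities to the discrete states that differ by order $\Delta_l$. Any unbiased resampling must then leave that proportion of the pairs in different discrete states. For such a pair, each rejected proposal of the thinning algorithm multiplies $R$ by a constant, until a proposal is accepted. The number of rejections is geometric, so $R$ has a Pareto tail, which is cut off only at a height exponential in the thinning bound $\ls$.

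Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds on the cost for switching ODEs, that is, PDMPs whose jump mechanism depends only on the discrete state. When $\ls\geq C|\log\epsilon|$, the worst-case cost exponent rises from $2$ to $3$ as the contrast $r$ between the jump rates rises from $2$ to $3$. Since $r\geq\overline\lambda/\underline\lambda$, a ratio of three between two jump rates can remove the whole multilevel gain in this regime. Large jump rates are typical of the applications in \cite{jkm}, where the rate is proportional to the number of ion channels. The lower bounds allow any coarsest level, finest level, particle numbers and unbiased coupled resampling scheme.

The upper bounds come from a finite-sample error bound, Theorem \ref{thm:upper}, which allows weights of infinite variance. It also proves the cost predicted in \cite{jkm}, for each fixed model satisfying the regularity assumptions of that article, without the assumed convergence property. We then show that two of those regularity assumptions cannot be dropped: the strict gap between $\ls$ and the largest rate, and the positivity of the jump kernel. Finally, for Lipschitz jump rates, these failures all disappear if the change of measure is replaced by an unweighted coupling.

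That coupled resampling degrades the variance rate is well known; see \cite{mlpf,clt,wass} for upper bounds and central limit theorems. The closest lower bound that we know is due to Beh, Del Moral and Jasra \cite{beh}. For a diffusion model and under a nondegeneracy condition, they show that maximally coupled resampling with $S$ particles has variance at least of order $\Delta_l/S$ for large $S$. Our bound holds for all $S\geq2$ and all unbiased schemes, and it includes the effect of $R$, which can raise it to $\Delta_lS^{-1/(r-1)}$. Truncating importance weights at the sample size is a standard device; see \cite{cd}. Our lower bounds concern this family of algorithms and not the filtering problem itself. Adaptive resampling and higher-order solvers are not treated.

Section \ref{sec:model} defines the model and the algorithm, Section \ref{sec:theory} contains the main results, and Section \ref{sec:ex} the further examples. The technical lemmata are in the appendix.

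\section{Model and Methodology}\label{sec:model}

\subsection{Process}

The state is $x=(u,v)\in\mathsf{U}\times\mathbb{R}^d$, where $\mathsf{U}$ is countable and $u$ is called the mode. Between jumps, $\dot v=f(u,v)$. Jumps are proposed by a Poisson process of rate $\ls\geq1$, and $N^\star$ denotes the number of proposals in a unit interval. A proposal at $x$ is accepted with probability $a(x)=\lambda(x)/\ls\leq 1$. The mode is then redrawn from $Q(x,\cdot)$ and $v$ is unchanged.

At level $l\in\mathbb{N}$ the flow is replaced by the Euler polygon with step $\Delta_l$. As in \cite{jkm}, the grid restarts at every accepted jump and every integer time. Let $M^l$ be the transition kernel over unit time, with $l=\infty$ for the exact process.

We fix an initial state $x_0$, a horizon $T\geq2$, likelihoods $g_p(x)=g(x,y_p)$ and a test function $\varphi$. Let $|\cdot|$ be the $\mathbb{L}_1$-norm. Put $\rho(x,\bar x)=\min\{1,|v-\bar v|\}$ if $u=\bar u$, and $\rho(x,\bar x)=1$ otherwise. The following is assumed throughout, for some $K\geq 4$.
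\begin{itemize}
\item[\bf(H1)] $|f|\leq K$ and $f(u,\cdot)$ is $K$-Lipschitz. Also $K^{-1}\leq g_p\leq K$, $|\varphi|\leq K$, and $g_p$ and $\varphi$ are $K$-Lipschitz for $\rho$.
\end{itemize}
Take two paths, one at level $l$ and one at level $l-1$ or $\infty$, that start in the same mode and have the same jumps up to time $t\leq1$. Each evaluates $f$ within distance $2K\Delta_l$ of its current position. Gronwall's inequality therefore gives
\begin{equation}\label{eq:gron}
|V_t-\bar V_t|\leq C(|v-\bar v|+\Delta_l),
\end{equation}
where $C$ depends on $K$ but not on the number of jumps.

\subsection{Coupling Discretizations}

The \emph{synchronized coupling} of \cite[Section 2.1.2]{jkm} moves a pair $(x,\bar x)$ over unit time as follows. The fine path $X_t=(U_t,V_t)$ is a level $l$ process started at $x$. The coarse path $\bar X_t$ starts at $\bar x$ and uses the step $\Delta_{l-1}$. It jumps when $X$ does, and to the same mode. Its weight is
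\begin{equation}\label{eq:R}
R=\prod_{t\ \mathrm{rejected}}\frac{1-a(\bar X_t)}{1-a(X_t)}\ \prod_{t\ \mathrm{accepted}}\frac{a(\bar X_{t-})Q(\bar X_{t-},U_t)}{a(X_{t-})Q(X_{t-},U_t)}.
\end{equation}
Given the proposal times, $R$ is the ratio of the coarse and fine probabilities of the observed decisions. Hence $\E R\leq1$. If $0<a<1$ and $Q>0$, then $\E[Rh(\bar X_1)]=M^{l-1}h(\bar x)$ for bounded measurable $h$.

\subsection{Filter and Multilevel Particle Filter}

The level $l$ filter is given by $\pi_0^l=\delta_{x_0}$ and $\pi_p^l(h)=\pi_{p-1}^lM^l(g_ph)/\pi_{p-1}^lM^l(g_p)$. The target is $\pi_p=\pi_p^\infty$.

A \emph{tuning} consists of levels $1\leq l_0\leq L$ and sample sizes $S_{l_0},\dots,S_L$. The article \cite{jkm} takes $l_0=1$, whereas $l_0=L$ gives a single particle filter. At level $l_0$ one runs a bootstrap filter with $S_{l_0}$ particles. Independently, for each $l_0<l\leq L$, one starts $S=S_l$ pairs at $(x_0,x_0)$ and repeats the following steps for $p=1,\dots,T$.
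\begin{enumerate}
\item Move the pairs independently with the coupling, obtaining $(X^i,\bar X^i,R^i)$, $1\leq i\leq S$.
\item Compute probability vectors $G^i\propto g_p(X^i)$ and $\bar G^i\propto R^ig_p(\bar X^i)$, with $\bar G$ uniform if all $R^i$ vanish. Output $D_p^l=\sum_i\{G^i\varphi(X^i)-\bar G^i\varphi(\bar X^i)\}$.
\item Resample $S$ equally weighted pairs.
\end{enumerate}
The estimator $\hat\pi_p$ is the level $l_0$ estimate plus $\sum_{l=l_0+1}^LD_p^l$.

\emph{Maximal resampling} draws $S$ independent pairs of indices from the maximal coupling of $G$ and $\bar G$ \cite[Algorithm 4]{jkm}. More generally, a scheme is \emph{unbiased} if the conditional expected numbers of copies of $X^i$ and $\bar X^i$ are $SG^i$ and $S\bar G^i$. This allows any dependence between the pairs, and so covers systematic and transport-based resampling.

The error and the work of a tuning are
$$
\mathcal{E}^2=\max_{p\leq T}\E\big[(\hat\pi_p-\pi_p(\varphi))^2\big],\qquad
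\mathcal{W}=\sum_{l=l_0}^LS_l(\Delta_l^{-1}+\ls).
$$
Up to constants, $\mathcal{W}$ is the expected number of Euler steps and proposals per unit time. We write $\Cost(\epsilon)$ for the least work of a tuning with $\mathcal{E}\leq\epsilon$.

\subsection{A Two-Mode Model}\label{sec:two}

Our lower bounds use $\mathsf{U}=\{0,1\}$, $v=(s,w)\in\mathbb{R}^2$, $x_0=(0,0,0)$ and
$$
f(u,s,w)=(1,\chi(s)),\qquad g_1=1+u\chi(w),\qquad g_p=1\ \ (p\geq2),\qquad\varphi=u.
$$
Here $\chi:\mathbb{R}\to[-1/2,3]$ is smooth, $|\chi'|\leq1$, and $\chi(z)=z$ on $[0,2]$. After division by $8$, $g_1$ and $g_2$ are the probabilities of two of three possible observations. The coordinate $s$ equals the time at every level. We use three jump mechanisms.
\begin{itemize}
\item[\bf(E1)] $a=\ua$ in mode $0$ and $a=\oa$ in mode $1$, where $0<\ua<\oa<1$, and $Q\equiv1/2$.
\item[\bf(E2)] $\ls=1$, $\lambda=1/2$ in mode $0$ and $\lambda=1-\frac12\cos^2(\pi s)$ in mode $1$, and $Q\equiv1/2$.
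\item[\bf(E3)] $\ls=1$, $\lambda\equiv1/2$ and $Q(x,1-u)=1$.
\end{itemize}
For every $\ls$, model (E1) satisfies the regularity assumptions (D1), (A1--3) and (A5) of \cite{jkm}.

\section{Theoretical Considerations}\label{sec:theory}

The first theorem applies to any weighted coupling. Its assumption (H3), stated in Appendix \ref{app:ass}, measures the tail of $R$ by a function $\omega(S)\geq1/S$.

\begin{theorem}\label{thm:upper}
Assume (H1) and (H3), and use maximal resampling. There is a $C$, depending only on $K$ and $T$, such that for every tuning
$$
\mathcal{E}^2\leq C\Bigg\{\Delta_L^2+\frac1{S_{l_0}}+\sum_{l=l_0+1}^L\Delta_l\,\omega(S_l)+\Big(\sum_{l=l_0+1}^L\Delta_l^{1/2}\omega(S_l)\Big)^2\Bigg\}.
$$
\end{theorem}

\begin{proof}
The levels are independent, so their variances add. Lemma \ref{lem:level} bounds the variance and bias of each level. Lemma \ref{lem:semi}, summed over $l>L$, gives $|\pi_p^L(\varphi)-\pi_p(\varphi)|\leq C\Delta_L$.
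\end{proof}

Under the regularity assumptions of \cite{jkm}, Lemma \ref{lem:ver}(a) gives $\omega(S)=1/S$. Taking $l_0=1$, $L=\lceil\log_2\epsilon^{-1}\rceil$ and $S_l=\lceil\epsilon^{-2}\Delta_lL\rceil$ then yields $\mathcal{E}=\mathcal{O}(\epsilon)$ and $\mathcal{W}=\mathcal{O}(\epsilon^{-2}|\log\epsilon|^2)$ for each fixed model. This is the prediction of \cite{jkm}, and their assumption (A4) is not needed.

We now fix $0<\ua<\oa<1$ and consider switching ODEs.
\begin{itemize}
\item[\bf(H2)] $\lambda$ and $Q$ depend only on the mode, $\ua\leq a\leq\oa$, and $Q\geq1/K$.
\end{itemize}
Define
$$
r=\frac{\log(1-\oa)}{\log(1-\ua)},\qquad\kappa=\frac{(1-\ua)^2}{1-\oa},\qquad\Gamma=\frac{e^{\ls(\kappa-1)}-1}{\kappa-1},
$$
with $\Gamma=\ls$ if $\kappa=1$. Convexity of $-\log(1-z)$ gives $r\geq\oa/\ua$. Also $\kappa>1$ if and only if $r>2$. Let
$$
W_r(\epsilon)=\begin{cases}\epsilon^{-2}|\log\epsilon|^2,&1<r<2,\\ \epsilon^{-2}|\log\epsilon|^3,&r=2,\\ \epsilon^{-4+2/(r-1)},&2<r<3,\\ \epsilon^{-3},&r\geq3,\end{cases}
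\qquad
\omega_r(S)=\begin{cases}S^{-1},&1<r<2,\\ S^{-1}\log(eS),&r=2,\\ S^{-1/(r-1)},&r>2.\end{cases}
$$
Unless stated otherwise, the positive constants $c,C,C_0,\epsilon_0,\dots$ depend only on $K,T,\ua,\oa$. They do not depend on $\ls$, $\epsilon$, the tuning or the resampling scheme.

\begin{theorem}\label{thm:main}
Use the synchronized coupling, and let $\epsilon\leq\epsilon_0$.
\begin{enumerate}[(i)]
\item For every model satisfying (H1--2), with maximal resampling,
$$
\Cost(\epsilon)\leq C\{\ls\epsilon^{-2}+W_r(\epsilon)\}.
$$
For fixed $\ls$, moreover, $\limsup_{\epsilon\to0}\Cost(\epsilon)/(\epsilon^{-2}|\log\epsilon|^2)\leq C\Gamma$.
\item For (E1), with any unbiased resampling, if $\ls\geq C_0|\log\epsilon|$ then
$$
\Cost(\epsilon)\geq c\{\ls\epsilon^{-2}+W_r(\epsilon)\}.
$$
For every fixed $\ls\geq1$, moreover, $\liminf_{\epsilon\to0}\Cost(\epsilon)/(\epsilon^{-2}|\log\epsilon|^2)\geq c\Gamma$.
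\item For (E1), with any unbiased resampling, suppose that $r>2$ and $C_0|\log\epsilon|\leq\ls\leq c/\epsilon$. Then every tuning with $l_0=1$ and $\mathcal{E}\leq\epsilon$ has $\mathcal{W}\geq c(\ls)^{2-r}\epsilon^{-2(r-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:ver}(b), Theorem \ref{thm:upper} holds with $\omega=\omega_r$ and with $\omega(S)=(1+\Gamma)/S$. Take $L=\lceil\log_2\epsilon^{-1}\rceil$. It is enough to arrange
\begin{equation}\label{eq:suff}
S_{l_0}\geq\epsilon^{-2},\qquad\sum_{l=l_0+1}^L\Delta_l\,\omega(S_l)\leq C\epsilon^2.
\end{equation}
The last term in Theorem \ref{thm:upper} is then at most $C\Delta_L^{-1}\epsilon^4$. So $\mathcal{E}\leq C\epsilon$, and we may replace $\epsilon$ by $\epsilon/C$.

For $\Lambda\in[2,\epsilon^{-1}]$ and $q\geq1$, set $l_0=\lceil\log_2\Lambda\rceil$ and $S_l=\lceil\epsilon^{-2}2^{-q(l-l_0)}\rceil$. Then $\mathcal{W}\leq C\epsilon^{-2}(\ls+\Lambda L)$ if $q=1$, and $\mathcal{W}\leq C_q\epsilon^{-2}(\ls+\Lambda)$ if $q>1$. The following choices satisfy \eqref{eq:suff} and give the stated bounds.
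\begin{itemize}
\item If $r<2$, take $q=1$ and $\Lambda=|\log\epsilon|$. If $r=2$, take $q=1$ and $\Lambda=|\log\epsilon|^2$. In both cases each summand in \eqref{eq:suff} is at most $C\epsilon^2/L$.
\item If $2<r<3$, take $q=r/2\in(1,r-1)$ and $\Lambda=\epsilon^{-2+2/(r-1)}$. The $l$th summand is at most $\epsilon^22^{-(1-q/(r-1))(l-l_0)}$.
\item If $r\geq3$, take $l_0=L$ and $S_L=\lceil\epsilon^{-2}\rceil$.
\item For fixed $\ls$ and small $\epsilon$, use $\omega(S)=(1+\Gamma)/S$, $q=1$ and $\Lambda=(1+\Gamma)|\log\epsilon|$. Note that $\Gamma\geq c$.
\end{itemize}

(ii) Consider a tuning with $\mathcal{E}\leq\epsilon$, and put $\Lambda=\Delta_{l_0}^{-1}+\ls$. Call a level \emph{active} if $C_1\epsilon\leq\Delta_l\leq c_1/\Lambda$, with the constants of Lemma \ref{lem:key}. That lemma shows that every active level is used, with $S_l\geq2$, and that
\begin{equation}\label{eq:key}
\mathcal{W}\geq c\Lambda\epsilon^{-2}+\sum_{l\ \mathrm{active}}\frac{S_l}{\Delta_l},\qquad\sum_{l\ \mathrm{active}}\Delta_l\,\tau(S_l)\leq C\epsilon^2,
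\end{equation}
where $\tau$ is defined in \eqref{eq:tau}. In particular $\mathcal{W}\geq c\ls\epsilon^{-2}$. We may suppose that all $S_l\leq\epsilon^{-3r}$, since otherwise $\mathcal{W}\geq\epsilon^{-3r}$. If $\ls\geq C_0|\log\epsilon|$, Lemma \ref{lem:tail} then gives $\tau(S_l)\geq c\,\omega_r(S_l)$.

Let $r>2$. If $c_1/\Lambda<2C_1\epsilon$, then $\mathcal{W}\geq c\epsilon^{-3}$. Otherwise some active level has $\Delta_l\in(c_1/(2\Lambda),c_1/\Lambda]$. By \eqref{eq:key} it has $S_l\geq c(\Lambda\epsilon^2)^{-(r-1)}$, so
\begin{equation}\label{eq:two}
\mathcal{W}\geq c\max\{\Lambda\epsilon^{-2},\ \Lambda^{2-r}\epsilon^{-2(r-1)}\}\geq c\,\epsilon^{-4+2/(r-1)}.
\end{equation}
The last step holds because one term increases in $\Lambda$, the other decreases, and they meet at $\Lambda=\epsilon^{-2+2/(r-1)}$. In both cases $\mathcal{W}\geq cW_r(\epsilon)$.

Now let $r\leq2$, or let $\ls$ be fixed and $r$ arbitrary. If $\Lambda>\epsilon^{-1/2}$, then $\mathcal{W}\geq c\epsilon^{-5/2}$, which suffices. Otherwise there are $m\geq c|\log\epsilon|$ active levels. Since $\tau(S)\geq c/S$, \eqref{eq:key} shows that each of them has $S_l\geq c/\epsilon$. By Lemma \ref{lem:tail}, $\tau(S_l)\geq c\gamma/S_l$. Here $\gamma=1$ if $r<2$, $\gamma=|\log\epsilon|$ if $r=2$, and $\gamma=\Gamma$ if $\ls$ is fixed and $\epsilon$ is small enough. The Cauchy--Schwarz inequality gives
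$$
m^2\leq\sum_{l\ \mathrm{active}}\frac{\Delta_l}{S_l}\sum_{l\ \mathrm{active}}\frac{S_l}{\Delta_l}\leq\frac{C\epsilon^2}{\gamma}\,\mathcal{W},
$$
which proves the remaining claims.

(iii) Here $\ls\leq\Lambda\leq3\ls$ and $c_1/\Lambda\geq2C_1\epsilon$. Either some $S_l$ exceeds $\epsilon^{-3r}$, or the first inequality in \eqref{eq:two} applies. Both give the claim.
\end{proof}

The two descriptions of the cost in Theorem \ref{thm:main} apply in different ranges. For a fixed model (E1) with $r>2$, the power law $W_r$ holds for $e^{-\ls/C_0}\leq\epsilon\leq\epsilon_0$. The order $\epsilon^{-2}|\log\epsilon|^2$ takes over eventually, with a constant of order
$$
\exp\Big\{\overline\lambda-2\underline\lambda+\frac{(\overline\lambda-\underline\lambda)^2}{\ls-\overline\lambda}\Big\},\qquad\underline\lambda=\ua\ls,\quad\overline\lambda=\oa\ls.
$$
Part (iii) shows that, if $r>5/2$ and $\ls=C_0|\log\epsilon|$, the MLPF with $l_0=1$ is polynomially more expensive than a single particle filter.

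\section{Examples at the Boundary of the Assumptions}\label{sec:ex}

The models of this section do not depend on $\epsilon$. In both, a single particle filter attains the cost $\mathcal{O}(\epsilon^{-3})$, by Proposition \ref{prop:fix} below.

\subsection{A Thinning Bound that is Attained}

The cheapest way to thin is to take $\ls=\sup\lambda$. This is allowed in the description of the model in \cite{jkm}, but is excluded by their assumption (A2). In model (E2) the rate is smooth and bounded below, $Q$ is positive, and $\ls$ is attained at nondegenerate maxima of $\lambda$.

\begin{theorem}\label{thm:tight}
For (E2), with the synchronized coupling and any unbiased resampling, $\Cost(\epsilon)\geq c\epsilon^{-3}$ for $\epsilon\leq\epsilon_0$. If $l_0=1$, then $\mathcal{E}\leq\epsilon\leq\epsilon_0$ requires $\mathcal{W}\geq c\epsilon^{-4}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:key}, \eqref{eq:key} holds. By Lemma \ref{lem:tail}, $\tau(S)\geq cS^{-1/2}=c\,\omega_3(S)$ for all $S\geq2$. The argument for \eqref{eq:two} therefore applies with $r=3$. If $l_0=1$, then $\Lambda=3$ in \eqref{eq:two}.
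\end{proof}

\subsection{An Ion Channel}

The neuron models simulated in \cite{jkm} have kernels that change the number of open channels by $\pm1$, so $Q$ is not positive. Model (E3) has this kernel with one channel. We make no claim about the particular parameters used in those simulations.

\begin{theorem}\label{thm:ion}
For (E3), with the synchronized coupling and maximal resampling, every tuning has $\mathcal{E}\geq c\Delta_{l_0}$. Thus, for fixed $l_0$, the error does not tend to zero as $L$ and the sample sizes grow. Moreover $\Cost(\epsilon)\geq c\epsilon^{-3}$.
\end{theorem}

\begin{proof}
Let $\beta=1-e^{-1/2}$ be the probability of a jump in unit time. The probabilities of being in mode $1$ after unit time, starting from modes $0$ and $1$, are $P_0=(1-e^{-1})/2$ and $P_1=P_0+e^{-1}$.

Fix $l>l_0$ and condition on the particles at time $1$, before resampling. Let $\mu$ and $\bar\mu$ be the fine and coarse estimates, and $D=D_1^l=\mu-\bar\mu$. By Lemma \ref{lem:first}, $0\leq D\leq1/4$, and $D=0$ if $S_l=1$. Also $G^i\leq\bar G^i$ whenever particle $i$ is in mode $0$, so such a fine particle is always resampled with its own partner. The resampled pairs are therefore i.i.d., with modes $(1,1)$, $(0,0)$ and $(1,0)$ having probabilities $\bar\mu$, $1-\mu$ and $D$.

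Pairs of the first two types have $R=1$. A pair of the third type has $R=1$ if no jump occurs. Otherwise it has $R=0$, since the coarse particle would have to jump from $0$ to $0$. Put $\bar m=P_0+e^{-1}\bar\mu\leq P_1$. Provided some weight is nonzero, the coarse estimate at time $2$ is an average over the surviving pairs, and its mean is
$$
m'=\frac{\bar m-DP_0}{1-\beta D}=\bar m-\frac{D(P_0-\beta\bar m)}{1-\beta D}\leq\bar m-D(P_0-\beta P_1)=\bar m-\tfrac12e^{-1/2}\beta^2D.
$$
All weights vanish with probability at most $(\beta D)^2\leq\beta^2D/4$, and $e^{-1/2}/2>1/4$. So the coarse estimate has mean at most $\bar m-cD$. The fine estimate has mean $P_0+e^{-1}\mu$. Hence $\E D_2^l\geq(e^{-1}+c)\E D_1^l$.

Write $b_p=\E\hat\pi_p-\pi_p(\varphi)$. Both the exact filter and the mean of the level $l_0$ estimate pass from time $1$ to time $2$ by the map $z\mapsto P_0+e^{-1}z$. Summing over the levels gives
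$$
c\sum_{l=l_0+1}^L\E D_1^l\leq b_2-e^{-1}b_1\leq2\mathcal{E}.
$$
By Lemma \ref{lem:var}, $S_{l_0}^{-1}\leq C\mathcal{E}^2$, and so also $S_{l_0}^{-1}\leq C\mathcal{E}$. Then \eqref{eq:b1} gives $\sum_{l>l_0}\delta_l\leq C\mathcal{E}$. By Lemma \ref{lem:first} this sum is at least $c\Delta_{l_0}$. Finally, $\mathcal{W}\geq S_{l_0}/\Delta_{l_0}\geq c\mathcal{E}^{-3}$.
\end{proof}

\subsection{Removing the Change of Measure}

In the \emph{thinning coupling}, the two paths share their proposal times and $R=1$. At each proposal the two outcomes, each a rejection or an acceptance with a new mode, are drawn from a maximal coupling. This is a version of the first coupling in \cite{lemaire}. We assume the following.
\begin{itemize}
\item[\bf(H4)] $\sum_{u'}|\lambda(u,v)Q((u,v),u')-\lambda(u,\bar v)Q((u,\bar v),u')|\leq K|v-\bar v|$ for all $u,v,\bar v$.
\end{itemize}
This holds under (H2) and in (E1--3). It requires no positivity of $\lambda$, $\ls-\lambda$ or $Q$.

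\begin{prop}\label{prop:fix}
Assume (H1) and (H4), and let $\epsilon\leq\epsilon_0$. With the thinning coupling and maximal resampling, $\Cost(\epsilon)\leq C\epsilon^{-2}(\ls+|\log\epsilon|^2)$. A single particle filter attains $\mathcal{E}\leq\epsilon$ with $\mathcal{W}\leq C\epsilon^{-2}(\ls+\epsilon^{-1})$. The constants depend only on $K$ and $T$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:ver}(c), Theorem \ref{thm:upper} holds with $\omega(S)=1/S$. Use the tunings given for $r<2$ and for $r\geq3$ in the proof of Theorem \ref{thm:main}(i).
\end{proof}

Without resampling, the change of measure improves on the thinning coupling \cite{lemaire}. Inside this filter it does not improve on the order $\epsilon^{-2}|\log\epsilon|^2$ in the worst case, and it can lose almost a full power of $\epsilon$.

\appendix
\section{Proofs}

Appendices \ref{app:ass}--\ref{app:conv} support the upper bounds. Appendix \ref{app:low} supports the lower bounds and can be read separately.

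\subsection{Assumptions}\label{app:ass}

Put $\psi_S(z)=\min\{z^2/S,|z|\}$. We will use that $\psi_S(z+z')\leq4\psi_S(z)+4\psi_S(z')$, and that $\psi_S(Cz)\leq C^2\psi_S(z)$ for $C\geq1$.
\begin{itemize}
\item[\bf(H3)] $\pi_p^l(\varphi)\to\pi_p(\varphi)$ as $l\to\infty$, for $p\leq T$. There is a function $\omega(S)\geq1/S$ such that, for all $l\geq2$, $x$, $\bar x$ and $S$, the output $(X,\bar X,R)$ of the coupling started at $(x,\bar x)$ has $R\geq0$ and
\begin{gather}
\E h(X)=M^lh(x),\qquad\E[Rh(\bar X)]=M^{l-1}h(\bar x)\quad\text{for bounded measurable }h,\label{eq:h1}\\
\E[\rho(X,\bar X)+|R-1|]\leq K(\rho(x,\bar x)+\Delta_l),\label{eq:h2}\\
\E\psi_S(R-1)\leq K(\rho(x,\bar x)+\Delta_l)\,\omega(S).\label{eq:h3}
\end{gather}
\end{itemize}

\subsection{Rate Proofs}

Fix $n\leq T$ and $l\geq2$. Define $H_nh=h$ and $H_{p-1}h=M^l(g_pH_ph)$, and define $\bar H_p$ in the same way from $M^{l-1}$. Then $K^{-T}\leq H_p1\leq K^T$ and $\pi_n^l(\varphi)=H_0\varphi(x_0)/H_01(x_0)$, and similarly for $\bar H$.

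\begin{lem}\label{lem:semi}
Assume (H1), \eqref{eq:h1} and \eqref{eq:h2}. For $h\in\{1,\varphi\}$ and $p\leq n$,
$$
|H_ph(x)-\bar H_ph(\bar x)|\leq C(\rho(x,\bar x)+\Delta_l).
$$
In particular, $|\pi_n^l(\varphi)-\pi_n^{l-1}(\varphi)|\leq C\Delta_l$.
\end{lem}

\begin{proof}
The claim holds for $p=n$. If it holds for $p$, then it holds for the bounded functions $k=g_pH_ph$ and $\bar k=g_p\bar H_ph$. Hence
$$
|H_{p-1}h(x)-\bar H_{p-1}h(\bar x)|=|\E[k(X)-R\bar k(\bar X)]|\leq C\,\E[\rho(X,\bar X)+\Delta_l+|R-1|],
$$
and \eqref{eq:h2} completes the backward induction.
\end{proof}

\begin{lem}\label{lem:ver}
After enlarging $K$, (H3) holds in each of the following cases.
\begin{enumerate}[(a)]
\item The synchronized coupling, under (D1), (A1--3) and (A5) of \cite{jkm} with $\varphi$ bounded and Lipschitz. Here $\omega(S)=1/S$, and $K$ depends on the model.
\item The synchronized coupling, under (H1--2). Here $\omega=\omega_r$ or $\omega(S)=(1+\Gamma)/S$, and the new constant depends only on $K,\ua,\oa$.
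\item The thinning coupling, under (H1) and (H4). Here $\omega(S)=1/S$, and the new constant depends only on $K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assumptions (D1) and (A2) of \cite{jkm} give (H1), \eqref{eq:h1} and $R\leq C^{N^\star}$. The last bound gives \eqref{eq:h2}--\eqref{eq:h3} when $\rho(x,\bar x)=1$. If $\rho(x,\bar x)<1$, use \eqref{eq:gron} and their (A3) with test function $1$, which says that $\E|R-1|^k\leq C(|x-\bar x|^k+\Delta_l^k)$ for $k=1,2$. Convergence follows from \cite[Lemma A.8]{jkm}, which gives $|\pi_p^l(\varphi)-\pi_p(\varphi)|\leq C\Delta_l$ under their (A2) and (A5).

(c) Only \eqref{eq:h2} with $\rho(x,\bar x)<1$ and the convergence need proof. Until the two outcomes first differ, \eqref{eq:gron} holds. By (H4), each proposal up to then causes a difference with probability at most $C(\rho(x,\bar x)+\Delta_l)/\ls$. Since $\E N^\star=\ls$, \eqref{eq:h2} follows. The same argument applies with the exact process in place of level $l-1$, and the proof of Lemma \ref{lem:semi} then gives the convergence.

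(b) Convergence follows from (c). If $u=\bar u$, then $R=1$ and \eqref{eq:gron} applies. If $u\neq\bar u$, then $\rho(x,\bar x)=1$ and $\E|R-1|\leq2$, so only \eqref{eq:h3} remains.

Let $J$ be the number of rejections in the unit interval before the first acceptance, if any. After that acceptance the modes agree and all factors in \eqref{eq:R} equal one. Thus
$$
R\leq C\vartheta^J,\qquad\vartheta=\frac{1-a(\bar u)}{1-a(u)},\qquad\PP(J\geq j)=(1-a(u))^j\,\PP(N^\star\geq j).
$$
Put $\alpha=r/(r-1)$. Then $(1-a(u))\vartheta^\alpha\leq(1-\oa)^{1-\alpha}(1-\ua)^\alpha=1$. It follows that $\PP(R>z)\leq Cz^{-\alpha}$ for $z\geq1$, and so
$$
\E\psi_S(R-1)\leq\frac1S+\E\psi_S(R)\leq C\Big(\frac1S+\frac1S\int_1^Sz^{1-\alpha}dz+\int_S^\infty z^{-\alpha}dz\Big)\leq C\omega_r(S).
$$
Next, $(1-a(u))\vartheta^2\leq\kappa$, and
\begin{equation}\label{eq:Gam}
\sum_{j\geq0}\kappa^j\,\PP(N^\star>j)=\E\sum_{j<N^\star}\kappa^j=\Gamma.
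\end{equation}
Hence $\E R^2\leq C(1+\Gamma)$, which justifies the second choice of $\omega$.
\end{proof}

\subsection{Convergence Proofs}\label{app:conv}

For a random variable $\xi$, let $\langle\xi\rangle$ be the average of $S$ i.i.d.\ copies. Splitting $\xi$ according to whether $|\xi|\leq S$, and centring each part, gives
\begin{equation}\label{eq:split}
\langle\xi\rangle-\E\xi=Y'+Y'',\qquad\E[(Y')^2]+\E|Y''|\leq2\E\psi_S(\xi).
\end{equation}
In particular, $\E\min\{1,(\langle\xi\rangle-\E\xi)^2\}\leq4\E\psi_S(\xi)$.

\begin{lem}\label{lem:ratio}
Let $(A,B,F,\bar F)$ be a random vector with $B\geq0$. Suppose that $A$ and $\E B$ lie in $[1/K',K']$ and that $|F|,|\bar F|\leq K'$. Put $Z=|A-B|+|F-\bar F|$, and suppose that $\E Z\leq\delta\leq K'$ and $\E\psi_S(Z)\leq\delta\omega$, where $\omega\geq1/S$. Define
$$
m=\frac{\E[AF]}{\E A},\qquad\bar m=\frac{\E[B\bar F]}{\E B},\qquad e=\frac{\langle AF\rangle}{\langle A\rangle}-m,\qquad\bar e=\frac{\langle B\bar F\rangle}{\langle B\rangle}-\bar m,
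$$
where the last ratio may take any value in $[-K',K']$ when $\langle B\rangle=0$. Then, with $C$ depending only on $K'$,
$$
\E e^2\leq C/S,\qquad\E(e-\bar e)^2\leq C\delta\omega,\qquad|\E(e-\bar e)|\leq C\delta^{1/2}\omega.
$$
\end{lem}

\begin{proof}
The variables $\xi=A(F-m)$ and $\bar\xi=B(\bar F-\bar m)$ are centred, and $\langle\xi\rangle=e\langle A\rangle$, $\langle\bar\xi\rangle=\bar e\langle B\rangle$. The first bound follows. Note also that $|e|,|\bar e|\leq2K'$.

Since $B\leq K'+Z$, both $\E\psi_S(B)$ and $\E\psi_S(\bar\xi)$ are at most $C\omega$. The identity $\bar e\,\E B=\langle\bar\xi\rangle-\bar e(\langle B\rangle-\E B)$ and \eqref{eq:split} then give $\E\bar e^2\leq C\omega$.

Next, $|m-\bar m|\leq C\delta$. So each of $\xi-\bar\xi$, $B-A$ and $B/\E B-A/\E A$ is bounded in modulus by $C(Z+\delta)$, and for each of them $\E\psi_S\leq C\delta\omega$. From $(e-\bar e)\langle A\rangle=\langle\xi-\bar\xi\rangle+\bar e\langle B-A\rangle$ we obtain
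$$
|e-\bar e|\leq C\min\big\{1,\ |\langle\xi-\bar\xi\rangle|+|\langle B-A\rangle-\E(B-A)|+\delta|\bar e|\big\}.
$$
The second bound now follows from \eqref{eq:split}.

Finally, put $Y_A=\langle A\rangle/\E A-1$ and $Y_B=\langle B\rangle/\E B-1$. As $\xi$ and $\bar\xi$ are centred, $\E e=-\E[eY_A]$ and $\E\bar e=-\E[\bar eY_B]$. Therefore
$$
\E(e-\bar e)=-\E[(e-\bar e)Y_A]+\E[\bar e(Y_B-Y_A)].
$$
By Cauchy--Schwarz the first term is at most $C(\delta\omega/S)^{1/2}$ in modulus. Splitting $Y_B-Y_A$ as in \eqref{eq:split} bounds the second by $C\omega^{1/2}(\delta\omega)^{1/2}+C\delta\omega$.
\end{proof}

\begin{lem}\label{lem:level}
Assume (H1) and (H3), and use maximal resampling. For $n\leq T$ and $l>l_0$, the error $E=D_n^l-\{\pi_n^l(\varphi)-\pi_n^{l-1}(\varphi)\}$ satisfies
$$
\E[E^2]\leq C\Delta_l\,\omega(S_l),\qquad|\E E|\leq C\Delta_l^{1/2}\omega(S_l).
$$
The level $l_0$ estimate of $\pi_n^{l_0}(\varphi)$ has mean square error at most $C/S_{l_0}$.
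\end{lem}

\begin{proof}
Write $S=S_l$. Let $\mathcal{F}_p$ be generated by the particle system up to time $p$, before resampling. Let $\rho_p$ be the expected $\rho$-distance within a pair resampled at time $p$, given $\mathcal{F}_p$, and put $\rho_0=0$. Maximal resampling and (H1) give
$$
\rho_p\leq\sum_iG^i\rho(X^i,\bar X^i)+\frac12\sum_i|G^i-\bar G^i|\leq\frac CS\sum_i\{\rho(X^i,\bar X^i)+|R^i-1|\}.
$$
Here we used $\sum_i|G^i-\bar G^i|\leq2\sum_i|g_p(X^i)-R^ig_p(\bar X^i)|/\sum_ig_p(X^i)$. By \eqref{eq:h2} and induction, $\E\rho_p\leq C\Delta_l$.

Let $\mu_p$ and $\bar\mu_p$ be the weighted empirical measures at time $p$, with $\mu_0=\bar\mu_0=\delta_{x_0}$. As in the usual telescoping argument \cite{delm}, put
$$
e_p=\frac{\mu_p(H_p\varphi)}{\mu_p(H_p1)}-\frac{\mu_{p-1}(H_{p-1}\varphi)}{\mu_{p-1}(H_{p-1}1)},
$$
and define $\bar e_p$ likewise from $\bar\mu$ and $\bar H$. Then $E=\sum_{p=1}^n(e_p-\bar e_p)$.

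Given $\mathcal{F}_{p-1}$, the triples $(X^i,\bar X^i,R^i)$ at time $p$ are i.i.d. By \eqref{eq:h1}, $e_p$ and $\bar e_p$ are the errors $e$ and $\bar e$ of Lemma \ref{lem:ratio} for
$$
A=(g_pH_p1)(X),\quad F=\frac{H_p\varphi}{H_p1}(X),\quad B=R\,(g_p\bar H_p1)(\bar X),\quad\bar F=\frac{\bar H_p\varphi}{\bar H_p1}(\bar X).
$$
Lemma \ref{lem:semi} gives $Z\leq C(|R-1|+\rho(X,\bar X)+\Delta_l)$. Since $\psi_S(z)\leq z/S$ on $[0,1]$, \eqref{eq:h2} and \eqref{eq:h3} show that Lemma \ref{lem:ratio} applies conditionally, with $\delta=C(\rho_{p-1}+\Delta_l)$. Take expectations, use Jensen's inequality for $\delta^{1/2}$, and sum over $p$. The level $l_0$ bound follows in the same way from $\E e^2\leq C/S$.
\end{proof}

\subsection{Lower Bounds}\label{app:low}

We now work with the model of Section \ref{sec:two} and the synchronized coupling. In (E2) we put $\ua=1/2$. In (E1--2), each proposal leads to either mode with probability at least $\ua/2$. So in all three models each mode has probability at least $c$ after unit time, whatever the initial mode. Write $\delta_l=\pi_1^l(\varphi)-\pi_1^{l-1}(\varphi)$.

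\begin{lem}\label{lem:first}
In (E1--3) the following hold.
\begin{enumerate}[(a)]
\item $\delta_l\geq0$, and there is a $c_1\in(0,1)$ such that $\delta_l\geq c\Delta_l$ whenever $\ls\Delta_l\leq c_1$.
\item $0\leq D_1^l\leq\Delta_l$, and $G^i\leq\bar G^i$ at time $1$ for every particle in mode $0$. If $S_l=1$, then $D_1^l=0$. If $S_l\geq2$, then $\E D_1^l\geq c\delta_l$ and $|\E D_1^l-\delta_l|\leq C\delta_l/S_l$.
\item The bias $b_1=\E\hat\pi_1-\pi_1(\varphi)$ satisfies
\begin{equation}\label{eq:b1}
\Big|b_1-\sum_{l=l_0+1}^L\E D_1^l+\sum_{l>l_0}\delta_l\Big|\leq\frac C{S_{l_0}}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
On $[0,1]$ the members of a pair have the same mode and clock. Hence $R=1$, and the law of the jumps does not depend on $l$. Let $U$ be the mode and $w^l$ the level $l$ value of $w$ at time $1$. Then $w^l$ is a left Riemann sum for $\int_0^1s\,ds$, and the level $l$ grid refines the level $l-1$ grid. So $0\leq w^l-w^{l-1}\leq\Delta_l$. Each complete coarse step contributes $\Delta_l^2$ to this difference, and there are at least $(2\Delta_l)^{-1}-N^\star-1$ such steps.

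Put $A^l=1+Uw^l\in[1,3/2]$ and $Z=A^l-A^{l-1}\in[0,\Delta_l]$. Since $\pi_1^l(\varphi)=1-\PP(U=0)/\E A^l$,
$$
\delta_l=\frac{\PP(U=0)\,\E Z}{\E A^l\,\E A^{l-1}},\qquad\E Z\geq\tfrac12\PP(U=1)\Delta_l-(\ls+1)\Delta_l^2.
$$
This proves (a).

A particle in mode $0$ has $G^i=1/(S\langle A^l\rangle)$ and $\bar G^i=1/(S\langle A^{l-1}\rangle)$, where $S=S_l$. Therefore $G^i\leq\bar G^i$, and
$$
D_1^l=\frac{\langle\mathbb{I}_{\{U=0\}}\rangle\,\langle Z\rangle}{\langle A^l\rangle\langle A^{l-1}\rangle}\in[0,\Delta_l].
$$
As $\mathbb{I}_{\{U=0\}}Z=0$, this vanishes if $S=1$. For $S\geq2$, exchangeability gives
$$
\E D_1^l=\Big(1-\frac1S\Big)\E\bigg[\frac{\mathbb{I}_{\{U_1=0\}}Z_2}{\langle A^l\rangle\langle A^{l-1}\rangle}\bigg]\geq c\delta_l,
$$
where the subscripts label particles. Given particles $1$ and $2$, the two averages in the denominator have means within $C/S$ of $\E A^l$ and $\E A^{l-1}$, and variances at most $C/S$. A second-order Taylor expansion on $[1,3/2]^2$ gives $|\E D_1^l-\delta_l|\leq C\,\E Z/S\leq C\delta_l/S$. This proves (b).

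The same expansion shows that the level $l_0$ estimate $1-\langle\mathbb{I}_{\{U=0\}}\rangle/\langle A^{l_0}\rangle$ has bias at most $C/S_{l_0}$. Since $\pi_1(\varphi)=\pi_1^{l_0}(\varphi)+\sum_{l>l_0}\delta_l$, (c) follows.
\end{proof}

Let $R$ be the weight over $(1,2]$ of a pair that starts with fine mode $1$ and coarse mode $0$. Its law does not depend on $l$ or on the values of $w$. Define
\begin{equation}\label{eq:tau}
\tau(S)=\E\big[\min\{R^2/S,S\}\,;\ R\geq4\text{ and some proposal is accepted}\big].
\end{equation}

\begin{lem}\label{lem:var}
In (E1--3), the level $l_0$ estimate at time $2$ has variance at least $c/S_{l_0}$. In (E1--2), for any unbiased resampling and $S_l\geq2$,
$$
\Var(D_2^l)\geq c\,\delta_l\,\tau(S_l).
$$
\end{lem}

\begin{proof}
Given the resampled particles at time $1$, the level $l_0$ estimate at time $2$ is an average of independent Bernoulli variables with variances at least $c$. This proves the first claim.

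Write $S=S_l$, and let $n_{10}$ be the number of resampled pairs with modes $(1,0)$. It is at least the number of fine particles in mode $1$ minus the number of coarse particles in mode $1$. By unbiasedness and Lemma \ref{lem:first},
$$
\E n_{10}\geq S\,\E D_1^l\geq cS\delta_l.
$$

Let $\mathcal{G}$ be generated by the resampled pairs, the proposal times in $(1,2]$ and, for each pair, the accept or reject decisions up to and including its first acceptance. The mode drawn at that acceptance is not included. Let $I$ be the set of pairs with an acceptance. Since $Q\equiv1/2$, and since the factors of \eqref{eq:R} equal one once the modes agree, every $R^i$ is $\mathcal{G}$-measurable. So are the final modes of the pairs outside $I$. For $i\in I$, both members end in the same mode. Given $\mathcal{G}$, these modes are independent and take each value with probability at least $\ua/2$. As $g_2=1$,
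$$
\Var(D_2^l)\geq\E\,\Var(D_2^l\mid\mathcal{G})\geq c\,\E\sum_{i\in I}\Big(\frac{R^i}{\sum_jR^j}-\frac1S\Big)^2.
$$

Given the resampled pairs, the pairs move independently and $\E R^j\leq1$. So the event $\sum_{j\neq i}R^j\leq2(S-1)$ has probability at least $1/2$, and it is independent of the motion of pair $i$. On this event, if $R^i\geq4$,
$$
\frac{R^i}{\sum_jR^j}-\frac1S\geq\frac{(S-1)(R^i-2)}{S(R^i+2S-2)}\geq\frac{R^i}{4(R^i+2S)}\geq\frac1{12}\min\Big\{1,\frac{R^i}S\Big\}.
$$
Keeping only the pairs with modes $(1,0)$, we obtain $\Var(D_2^l)\geq c\,\E[n_{10}]\,\tau(S)/S$.
\end{proof}

\begin{lem}\label{lem:tail}
In (E1) the following hold.
\begin{enumerate}[(a)]
\item $\tau(S)\geq c/S$ for all $S$.
\item $\tau(S)\geq c\,\omega_r(S)$ if $\epsilon\leq\epsilon_0$, $S\leq\epsilon^{-3r}$ and $\ls\geq C_0|\log\epsilon|$.
\item For fixed $\ls$, $\lim_{S\to\infty}S\tau(S)\geq c\Gamma$.
\end{enumerate}
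In (E2), $\tau(S)\geq cS^{-1/2}$ for all $S\geq2$.
\end{lem}

\begin{proof}
Put $\theta=(1-\ua)/(1-\oa)>1$ and $\alpha=r/(r-1)$. Then $1-\oa=\theta^{-\alpha}$ and $\kappa=\theta^{2-\alpha}$. In (E1), the pair has exactly $j$ rejections followed by an acceptance with probability $\oa\,\theta^{-\alpha j}\PP(N^\star>j)$. Its weight is then $R_j=\theta^j\ua/\oa$. Let $j_0$ be the first $j$ with $R_j\geq4$. We have
$$
S\tau(S)=\oa\sum_{j\geq j_0}\theta^{-\alpha j}\,\PP(N^\star>j)\min\{R_j,S\}^2.
$$
As $\ls\geq1$, the term $j=j_0$ is at least $c$, which proves (a).

For (b), keep the terms $j=j_0+i$ with $0\leq i\leq\log_\theta S$. For these, $\min\{R_j,S\}\geq\theta^i$. If $C_0$ is large enough, then $j\leq\ls/2$ and $\ls\geq8$, so $\PP(N^\star>j)\geq1/2$ by Chebyshev's inequality. Hence
$$
S\tau(S)\geq c\sum_{0\leq i\leq\log_\theta S}\theta^{(2-\alpha)i}\geq c\,S\,\omega_r(S).
$$

For (c), monotone convergence gives the limit $(\ua^2/\oa)\sum_{j\geq j_0}\kappa^j\PP(N^\star>j)$. This sum is at least $c$, and it differs from the sum in \eqref{eq:Gam} by at most $C$. So it is at least $c\Gamma$.

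In (E2), a proposal at time $3/2+z$, $|z|\leq1/2$, is rejected in mode $1$ with probability $\frac12\sin^2(\pi z)\in[2z^2,5z^2]$. Put $h=(40S)^{-1/2}<1/4$. Consider the event that there are exactly two proposals, the first within $h$ of $3/2$ and rejected, and the second in $(7/4,2]$ and accepted. It has probability at least $ch^3$. On it, $R\geq\frac{1/2}{5h^2}\cdot\frac12=2S\geq4$. Thus $\tau(S)\geq cSh^3\geq cS^{-1/2}$.
\end{proof}

\begin{lem}\label{lem:key}
Consider (E1) or (E2), any unbiased resampling, and a tuning with $\mathcal{E}\leq\epsilon\leq1$. Put $\Lambda=\Delta_{l_0}^{-1}+\ls$, and let $c_1$ be as in Lemma \ref{lem:first}. There is a $C_1$ such that every $l$ with $C_1\epsilon\leq\Delta_l\leq c_1/\Lambda$ has $l_0<l\leq L$ and $S_l\geq2$. Moreover, \eqref{eq:key} holds.
\end{lem}

\begin{proof}
The variances of the levels at time $2$ sum to at most $\epsilon^2$. By Lemma \ref{lem:var},
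\begin{equation}\label{eq:last}
S_{l_0}\geq c\epsilon^{-2},\qquad\sum_{l_0<l\leq L,\ S_l\geq2}\delta_l\,\tau(S_l)\leq C\epsilon^2.
\end{equation}
Since $\tau(S)\geq c/S$, Lemma \ref{lem:first}(b) shows that the sum of $|\E D_1^l-\delta_l|$ over the same levels is at most $C\epsilon^2$.

Let $O$ be the set of $l>l_0$ with $l>L$ or $S_l=1$. By \eqref{eq:b1} and $|b_1|\leq\epsilon$, we have $\sum_{l\in O}\delta_l\leq C\epsilon$. All terms of this sum are nonnegative. If $\Delta_l\leq c_1/\Lambda$, then $l>l_0$ and $\delta_l\geq c\Delta_l$. If also $\Delta_l\geq C_1\epsilon$ with $C_1$ large enough, then $l\notin O$. Both parts of \eqref{eq:key} now follow from \eqref{eq:last} and the definition of $\mathcal{W}$.
\end{proof}

\end{document}
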